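\documentclass[reqno]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb C}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bR}{{\mathbf R}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\bDe}{{\boldsymbol\Delta}}
\newcommand{\De}{\Delta}
\newcommand{\Ga}{\Gamma}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Structured singular value versus diagonal scaling]
{Structured singular value versus diagonal scaling in the free
noncommutative setting: a short proof}
\author{Claude}
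\date{Autonomous unpublished manuscript}

\begin{abstract}
Diagonal scaling gives a computable upper bound $\widehat\mu$ for the
structured singular value of a matrix. Ball, Groenewald and ter Horst
showed that the bound becomes exact when the uncertain parameters are
allowed to be noncommuting operators on an infinite-dimensional
separable Hilbert space. Their theorem covers any finite family of
rectangular complex blocks, each repeated finitely many times. We prove
it, in this generality, by one application of the finite-dimensional
separating hyperplane theorem. The normal to the hyperplane is a positive
semidefinite matrix, and a worst-case perturbation can be read off from
its square root. With an additional approximation step, the same
construction gives their version of the theorem for shift-invariant
operators.
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Doyle \cite{Doyle} and Safonov \cite{Safonov} proposed measuring the
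robustness of a feedback loop by the smallest structured perturbation
which makes the loop singular. For a linear space $\bDe$ of block
diagonal matrices and a matrix $M$ of compatible size, this leads to the
\emph{structured singular value}
\begin{equation}\label{mu}
 \mu_{\bDe}(M)=
 \frac{1}{\inf\{\|\De\|\colon \De\in\bDe,\ 1\in\sigma(M\De)\}},
\end{equation}
which is taken to be $0$ if there is no such $\De$. In practice one
computes the upper bound
\begin{equation}\label{muhat}
 \widehat\mu_{\bDe}(M)=\inf\{\|XMY^{-1}\|\colon X,Y\text{ invertible},\
 \De X=Y\De\text{ for all }\De\in\bDe\},
\end{equation}
although the ratio $\widehat\mu/\mu$ can be arbitrarily large
\cite{Treil}.

The gap closes if the scalar parameters in $\bDe$ are replaced by
arbitrary operators on an infinite-dimensional separable Hilbert space
$\cK$. With $\bDe_\cK$ denoting the enhanced structure, one has
\begin{equation}\label{equality}
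 \mu_{\bDe_\cK}(I_\cK\otimes M)=\widehat\mu_{\bDe}(M).
\end{equation}
For square blocks, of which only the scalar ones may be repeated, this
is due to Paganini \cite{Paganini} (see also \cite{DP}), following work
of Megretski--Treil \cite{MT} and Shamma \cite{Shamma}. The Main Result
of Ball, Groenewald and ter Horst \cite[Theorem 3.2]{BGtH} establishes
\eqref{equality} for finitely many rectangular blocks with arbitrary
finite multiplicities.

Two proofs are given in \cite{BGtH}. The first combines a uniform
resolvent bound with the noncommutative strict Bounded Real Lemma of
\cite{BGM}, which rests on a realization theorem for a noncommutative
Schur--Agler class. The second studies the joint range of a family of
matrix-valued quadratic forms. One shift argument shows that the closure
of this range is convex, and another shows that it misses the positive
cone. A strictly separating functional is then converted into a scaling.

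There are also forms of \eqref{equality} with $\cK$ finite dimensional.
For structures which are $C^*$-algebras they go back to Bercovici, Foias,
Khargonekar and Tannenbaum \cite{BFT,BFKT}; we follow the accounts of
that work in \cite[Section 6]{BGtH} and \cite[Section 5.1]{KS}.
Rectangular blocks of multiplicity one are treated in
\cite[Theorem 6.1]{BGtH}, again through convexity and compactness of a
joint range. More recently Shalit and Shamovich \cite{SS} obtained a
related similarity theorem over general operator spaces, using Haagerup
tensor products and Paulsen's similarity theorem.

Our purpose is to prove the Main Result of \cite{BGtH} by elementary
linear algebra. The simplification comes from letting the separating
hyperplane produce the \emph{destabilizing vector} instead of the
scaling. If no scaling makes $M$ a strict contraction, then the matrices
$Y-M^*XM$ coming from positive definite scalings form a cone which misses
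the positive definite cone. Both cones are visibly convex, and weak
separation is enough. The square root of the separating matrix is a
vector $h$, and the separation inequality says exactly that a structured
contraction maps $(I\otimes M)h$ back to $h$. Thus there is no joint
range to analyze, and no need for shifts, resolvent estimates or
realization theory. Rectangular and repeated blocks require no extra
work.

The ingredients have precedents. A positive semidefinite matrix serves
as a dual certificate for $\widehat\mu$ in the work of Meinsma,
Shrivastava and Fu \cite{MSF}, where rank-one certificates correspond to
$\mu$ itself. You, Gattami and Doyle \cite{YGD} relate scaled small gain
tests to Gramians of signals by a theorem of alternatives, relying on
the earlier theory for the equivalence with robust stability. Kharitenko
and Scherer \cite{KS} use duality and a matrix factorization to
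destabilize $G\otimes I_d$ in their study of Zames--Falb multipliers.
Factoring a positive matrix is also the source of convexity in
\cite[Section 6]{BGtH}, which is the closest argument to ours that we
know. Our contribution is the direct passage from the certificate to the
perturbation for the general structure.

Section \ref{S:prelim} proves the two elementary facts that we need.
Section \ref{S:graph} describes the structure and states the Main Result
(Theorem \ref{T:main}), which is proved in Section \ref{S:proof}.
Section \ref{S:shift} is not needed for the Main Result. It adapts the
argument to the shift-invariant version \cite[Theorem 5.1]{BGtH}. No
result of \cite{BGtH} is used in any proof.

\section{Preliminaries on cones and contractions}\label{S:prelim}

Hilbert spaces are complex, and $\cL(\cK)$ denotes the bounded operators
on $\cK$. We write $T\succeq0$ if $T$ is positive semidefinite, and
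$T\succ0$ if $T$ is in addition invertible. A \emph{cone} is a nonempty
set closed under multiplication by positive numbers.

We use the separating hyperplane theorem in its basic form
\cite[Section 2.5.1]{BV}: if $\cC_1$ and $\cC_2$ are disjoint nonempty
convex sets in a finite-dimensional real inner product space, then there
is a $q\ne0$ with $\langle q,x\rangle\le\langle q,y\rangle$ for all
$x\in\cC_1$ and $y\in\cC_2$. It gives the following form of the standard
theorem of alternatives.

\begin{proposition}\label{P:cone}
Let $\cC$ be a convex cone of Hermitian $N\times N$ matrices, none of
which is positive definite, and let $\cK$ be a Hilbert space with
$\dim\cK\ge N$. Then there is a nonzero $h\in\cK\otimes\BC^N$ such that
\[
 \langle(I_\cK\otimes T)h,h\rangle\le0\qquad(T\in\cC).
\]
\end{proposition}

\begin{proof}
Separation gives a Hermitian $Q\ne0$ with $\tr(QT)\le\tr(QP)$ for all
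$T\in\cC$ and $P\succ0$. Scaling $P$ to zero shows that $\tr(QT)\le0$.
Scaling $T$ to zero shows that $\tr(QP)\ge0$ for all $P\succ0$, so
$Q\succeq0$. Let $x_1,\dots,x_N$ be the columns of $Q^{1/2}$, let
$e_1,\dots,e_N\in\cK$ be orthonormal, and put
$h=\sum_k e_k\otimes x_k$. Then $h\ne0$ and
$\langle(I_\cK\otimes T)h,h\rangle=\sum_k x_k^*Tx_k=\tr(QT)$.
\end{proof}

The second fact is the simplest case of the Douglas lemma
\cite{Douglas}.

\begin{proposition}\label{P:interp}
Let $g_1,\dots,g_d\in\cX$ and $h_1,\dots,h_d\in\cY$ be Hilbert space
vectors such that $\|\sum_jc_jh_j\|\le\|\sum_jc_jg_j\|$ for all scalars
$c_1,\dots,c_d$. Then there is a finite-rank contraction
$W\colon\cX\to\cY$ with $Wg_j=h_j$ for all $j$.
\end{proposition}

\begin{proof}
By hypothesis, $\sum_jc_jg_j\mapsto\sum_jc_jh_j$ is well defined and
contractive on the span of the $g_j$. Extend it by zero on the orthogonal
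complement.
\end{proof}

\section{The graph formalism}\label{S:graph}

\subsection{The uncertainty structure}

In \cite{BGtH} a structure is specified by a finite graph whose connected
components are complete bipartite graphs, together with a multiplicity
space for each component. Let $\bP$ be the set of components. Suppose
that $p\in\bP$ has $n_p$ source vertices, $m_p$ range vertices and
multiplicity space $\BC^{d_p}$, where $d_p<\infty$. These data are fixed
from now on. Put
\[
 \cH^\circ_\bS=\bigoplus_{p\in\bP}\BC^{n_p}\otimes\BC^{d_p},\qquad
 \cH^\circ_\bR=\bigoplus_{p\in\bP}\BC^{m_p}\otimes\BC^{d_p}.
\]
Attaching an operator on a Hilbert space $\cK$ to each edge amounts to
choosing an $n_p\times m_p$ operator matrix for each $p$. The resulting
structure is
\[
 \bDe_\cK=\Big\{\bigoplus_{p\in\bP}W_p\otimes I_{d_p}\colon
 W_p\in\cL(\cK)^{n_p\times m_p}\Big\},
\]
a space of operators from $\cK\otimes\cH^\circ_\bR$ to
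$\cK\otimes\cH^\circ_\bS$. In \cite{BGtH} the classical structure
$\bDe_\BC$ is denoted by $\bDe_{{\mathbf G}^\circ}$, and the enhanced
structure $\bDe_\cK$ by $\bDe_{\overline{\mathbf G}}$. Formulas
\eqref{mu} and \eqref{muhat} define $\mu_{\bDe_\cK}(M)$ and
$\widehat\mu_{\bDe_\cK}(M)$ for every bounded
$M\colon\cK\otimes\cH^\circ_\bS\to\cK\otimes\cH^\circ_\bR$.

We write vectors $h\in\cK\otimes\cH^\circ_\bS$ and
$g\in\cK\otimes\cH^\circ_\bR$ as families of components
$h_{p,j}\in\cK^{n_p}$ and $g_{p,j}\in\cK^{m_p}$, where $p\in\bP$ and
$1\le j\le d_p$. An element of $\bDe_\cK$ then acts by
\begin{equation}\label{action}
 (\De g)_{p,j}=W_p\,g_{p,j}.
\end{equation}

\subsection{The scalings}

Let $\cA=\bigoplus_{p\in\bP}\BC^{d_p\times d_p}$. For $D=(D_p)\in\cA$,
let $D_\bS$ and $D_\bR$ denote the operator $\bigoplus_p I\otimes D_p$ on
$\cK\otimes\cH^\circ_\bS$ and on $\cK\otimes\cH^\circ_\bR$, respectively.
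The space $\cK$ will be clear from the context. In particular, suppose
that $\Ga\in\cA$ has $p$-th block $[\overline{c_i}c_j]_{i,j=1}^{d_p}$ and
all other blocks zero. Then $\Ga\succeq0$ and
\begin{equation}\label{rankone}
 \langle\Ga_\bS h,h\rangle=\Big\|\sum_jc_jh_{p,j}\Big\|^2,\qquad
 \langle\Ga_\bR g,g\rangle=\Big\|\sum_jc_jg_{p,j}\Big\|^2.
\end{equation}
Set
\[
 \gamma(M)=\inf\{\|D_\bR MD_\bS^{-1}\|\colon D\in\cA\text{ invertible}\}.
\]
If $\Ga=D^*D$ and $B=D_\bR MD_\bS^{-1}$, then
$\Ga_\bS-M^*\Ga_\bR M=D_\bS^*(I-B^*B)D_\bS$. Hence
\begin{equation}\label{Stein}
 \gamma(M)<1\quad\Longleftrightarrow\quad
 \Ga_\bS-M^*\Ga_\bR M\succ0\ \text{ for some }\Ga\succ0\text{ in }\cA.
\end{equation}

\subsection{Main Result}

The case of the following theorem in which $\cK$ is separable and
infinite dimensional is \cite[Theorem 3.2]{BGtH}.

\begin{theorem}[Main Result]\label{T:main}
Let the graph and the multiplicities be finite, as above, and let $\cK$
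be a Hilbert space with $\dim\cK\ge\dim\cH^\circ_\bS$. Then for every
linear map $M^\circ\colon\cH^\circ_\bS\to\cH^\circ_\bR$,
\[
 \mu_{\bDe_\cK}(I_\cK\otimes M^\circ)
 =\widehat\mu_{\bDe_\BC}(M^\circ)=\gamma(M^\circ).
\]
In particular, $\mu_{\bDe_\cK}(I_\cK\otimes M^\circ)<1$ if and only if
the finite-dimensional linear matrix inequality
$\Ga_\bS-M^{\circ*}\Ga_\bR M^\circ\succ0$ has a solution $\Ga\succ0$ in
$\cA$.
\end{theorem}

\begin{remark}\label{R:reduce}
We first dispose of the routine inequalities. If $X,Y$ are invertible and
$\De X=Y\De$, then $X(M\De)X^{-1}=(XMY^{-1})\De$. So $1\in\sigma(M\De)$
forces $1\le\|XMY^{-1}\|\,\|\De\|$. Also $\De D_\bR=D_\bS\De$ for all
$\De\in\bDe_\cK$ and $D\in\cA$. Therefore
\[
 \mu_{\bDe_\cK}(M)\le\widehat\mu_{\bDe_\cK}(M)\le\gamma(M).
\]
The space $\bDe_\cK$ is spanned by the operators $Z\otimes\De^\circ$ with
$Z\in\cL(\cK)$ and $\De^\circ\in\bDe_\BC$. Hence a pair $(X,Y)$
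admissible in \eqref{muhat} for $\bDe_\BC$ gives a pair
$(I_\cK\otimes X,I_\cK\otimes Y)$ admissible for $\bDe_\cK$, and so
\[
 \mu_{\bDe_\cK}(I_\cK\otimes M^\circ)\le
 \widehat\mu_{\bDe_\BC}(M^\circ)\le\gamma(M^\circ)
 =\gamma(I_\cK\otimes M^\circ).
\]
All these quantities are nonnegative and positively homogeneous in $M$,
and $M\De$ and $\De M$ have the same nonzero spectrum. Equality in either
chain will thus follow once we show, for the operators $M$ in question,
that
\begin{equation}\label{goal}
 \gamma(M)=1\quad\Longrightarrow\quad
 1\in\sigma(\De M)\ \text{ for some contraction }\De\in\bDe_\cK.
\end{equation}
\end{remark}

\section{Structured singular value versus diagonal scaling: a direct
duality argument}\label{S:proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
We verify \eqref{goal} for $M=I_\cK\otimes M^\circ$. Suppose that
$\gamma(M^\circ)=1$. By \eqref{Stein}, the convex cone
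\[
 \cC=\{\Ga_\bS-M^{\circ*}\Ga_\bR M^\circ\colon \Ga\in\cA,\ \Ga\succ0\}
\]
contains no positive definite matrix. Proposition \ref{P:cone} gives a
nonzero $h\in\cK\otimes\cH^\circ_\bS$ such that, with $g=Mh$,
\[
 \langle\Ga_\bS h,h\rangle\le\langle\Ga_\bR g,g\rangle
\]
for all $\Ga\succ0$ in $\cA$, and hence by continuity for all
$\Ga\succeq0$ in $\cA$. For the rank-one $\Ga$ of \eqref{rankone} this
reads
\[
 \Big\|\sum_jc_jh_{p,j}\Big\|\le\Big\|\sum_jc_jg_{p,j}\Big\|
 \qquad(p\in\bP,\ c\in\BC^{d_p}).
\]
By Proposition \ref{P:interp} there are contractions
$W_p\colon\cK^{m_p}\to\cK^{n_p}$ with $W_pg_{p,j}=h_{p,j}$ for all $j$.
Then $\De=\bigoplus_pW_p\otimes I_{d_p}$ is a contraction in $\bDe_\cK$,
and $\De Mh=\De g=h$ by \eqref{action}. This proves \eqref{goal}, and
with it the asserted equalities. The last statement of the theorem now
follows from \eqref{Stein}.
\end{proof}

\begin{remark}
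The proof shows that, when the common value in Theorem \ref{T:main} is
nonzero, the infimum in \eqref{mu} for $I_\cK\otimes M^\circ$ is attained
by a perturbation of finite rank.
\end{remark}

\begin{remark}
The choice $\cK=\cH^\circ_\bS$ is allowed in Theorem \ref{T:main}. It
gives the enhanced structure of
Bercovici--Foias--Khargonekar--Tannenbaum in the form considered in
\cite[Section 6]{BGtH}. So the same proof yields
\cite[Theorem 6.1]{BGtH}, without the assumption made there that every
$d_p$ equals $1$.
\end{remark}

\section{The shift-invariant case}\label{S:shift}

Let $V$ be the unilateral shift on $\ell^2=\ell^2({\mathbb Z}_+)$. In
this section, an operator between sequence spaces and its tensor product
with the identity on a coefficient space are denoted by the same letter.
The following is \cite[Theorem 5.1]{BGtH}.

\begin{theorem}\label{T:shift}
Let the graph and the multiplicities be finite, and let
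$M\colon\ell^2\otimes\cH^\circ_\bS\to\ell^2\otimes\cH^\circ_\bR$ be a
bounded operator with $MV=VM$. Then
\[
 \mu_{\bDe_{\ell^2}}(M)=\widehat\mu_{\bDe_{\ell^2}}(M)=\gamma(M).
\]
\end{theorem}

As $M$ is no longer a matrix, we look for approximate eigenvectors, and
the argument is closer to that of \cite[Section 5]{BGtH}. The approximate
interpolation in Step 1 is taken from there, and the disjoint time
windows in Step 2 go back to \cite{MT,Shamma}. The saving is that direct
sums make convexity automatic, so the shift is needed only once.

\begin{proof}
We again verify \eqref{goal}, so let $\gamma(M)=1$. Put
$\cK_k=\BC^k\otimes\ell^2$.

\smallskip
\noindent\textbf{Step 1.} \emph{For every $\epsilon>0$ there are an
integer $k\ge1$, a unit vector $h\in\cK_k\otimes\cH^\circ_\bS$ and a
contraction $\De\in\bDe_{\cK_k}$ with
$\|h-\De(I_k\otimes M)h\|<\epsilon$.}

For $h\in\cK_k\otimes\cH^\circ_\bS$ put $g=(I_k\otimes M)h$, and define a
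Hermitian element $\phi(h)$ of $\cA$ by
\[
 \tr(\Ga\phi(h))=\langle\Ga_\bS h,h\rangle-\langle\Ga_\bR g,g\rangle
 \qquad(\Ga=\Ga^*\in\cA).
\]
Let $\nabla$ be the set of all $\phi(h)+L$, where $k$ is arbitrary,
$\|h\|=1$, and $L\succeq0$ in $\cA$. This set is convex, because
\[
 \phi\big(\sqrt t\,h\oplus\sqrt{1-t}\,h'\big)=t\phi(h)+(1-t)\phi(h')
 \qquad(0\le t\le1).
\]
Suppose that $0\notin\overline\nabla$. Let $\Ga$ be the point of
$\overline\nabla$ nearest to $0$ for the trace inner product. Then
$\tr(\Ga T)\ge\delta:=\tr(\Ga^2)>0$ for all $T\in\nabla$. Since $L\succeq0$
is arbitrary, $\Ga\succeq0$. Taking $k=1$ and $L=0$ gives
$\Ga_\bS-M^*\Ga_\bR M\succeq\delta I$. After adding a small positive
multiple of $I$ to $\Ga$, we obtain $\gamma(M)<1$ from \eqref{Stein}, a
contradiction.

Thus $0\in\overline\nabla$, and for every $\eta>0$ some unit vector $h$
satisfies $\phi(h)\preceq\eta^2I$. By \eqref{rankone},
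\[
 \Big\|\sum_jc_jh_{p,j}\Big\|^2\le
 \Big\|\sum_jc_jg_{p,j}\Big\|^2+\eta^2\sum_j|c_j|^2
 \qquad(p\in\bP,\ c\in\BC^{d_p}).
\]
Let $(u_j)$ be the standard basis of $\BC^{d_p}$. Proposition
\ref{P:interp}, applied to the vectors $g_{p,j}\oplus\eta u_j$ and
$h_{p,j}$, gives a contraction $[\,W_p\ \ W_p'\,]$ with
$W_pg_{p,j}+\eta W'_pu_j=h_{p,j}$. For
$\De=\bigoplus_pW_p\otimes I_{d_p}$ we get
$\|h-\De g\|^2\le\eta^2\sum_pd_p$, which is less than $\epsilon^2$ for
small $\eta$.

\smallskip
\noindent\textbf{Step 2.} \emph{There is a contraction
$\De\in\bDe_{\ell^2}$ such that $I-\De M$ is not bounded below.}

For $i=1,2,\dots$ take $k_i$, $h_i$, $\De_i$ from Step 1 with
$\epsilon=1/i$, and put $M_i=I_{k_i}\otimes M$. Let $P_i$ be the
projection on $\cK_{k_i}$ which truncates each of the $k_i$ sequences to
the time interval $[0,\tau_i)$. Truncations converge strongly to the
identity, so we may choose the integer $\tau_i$ so large that
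$\|P_ih_i\|\ge1/2$ and
\begin{equation}\label{trunc}
 \|h_i-\De_iP_iM_ih_i\|+\sqrt{k_i}\,\|(M_iP_i-P_iM_i)h_i\|<1/i.
\end{equation}
Put $t_1=0$ and $t_{i+1}=t_i+k_i\tau_i$, and define operators from
$\cK_{k_i}$ to $\ell^2$ by
\[
 U_i=\begin{bmatrix}V^{t_i}&V^{t_i+\tau_i}&\cdots&
 V^{t_i+(k_i-1)\tau_i}\end{bmatrix},\qquad J_i=U_iP_i.
\]
Then $\|U_i\|\le\sqrt{k_i}$, and $MU_i=U_iM_i$ by shift invariance. The
operator $J_i$ lays the $k_i$ truncated sequences end to end in the
interval $[t_i,t_{i+1})$. Hence $J_i^*J_i=P_i$, and the $J_i$ have
mutually orthogonal ranges.

The strongly convergent sum $\De=\sum_iJ_i\De_iJ_i^*$ is therefore a
contraction with $\De J_i=J_i\De_iP_i$. It lies in $\bDe_{\ell^2}$: if
$\De_i$ has blocks $W_p^{(i)}$, then $\De$ has blocks
$\sum_iJ_iW^{(i)}_pJ_i^*$. Finally,
\[
 (I-\De M)J_ih_i
 =J_i(h_i-\De_iP_iM_ih_i)-\De U_i(M_iP_i-P_iM_i)h_i.
\]
By \eqref{trunc} this vector has norm less than $1/i$, whereas
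$\|J_ih_i\|\ge1/2$. So $1\in\sigma(\De M)$, which proves \eqref{goal}.
\end{proof}

\end{document}
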